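# Sharp Exponents for Sigmoidal Approximation of Control-Affine Systems with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—The output of a differential equation at a fixed time is a function of infinitely many variables, namely the values of the input signal. Its approximation by networks with one layer of $n$ nodes is examined for equations that are affine in the input and whose trajectories remain in a compact subset of $\mathbb R^N$. The inputs are bounded and measurable, with an arbitrary distribution. It is shown that if the coefficients are analytic, or Gevrey of order $s<2$, then the output satisfies Barron's Fourier moment condition, and logistic networks achieve integrated squared error $O(n^{-3+\delta})$ for every $\delta>0$. When the output detects the Lie bracket of two input fields, the exponent 3 cannot be improved uniformly in the distribution, even with additional layers. The Gevrey order 2 is critical. With at least two inputs and two states, the worst-case error is $\exp(-(\ln n)^{2/s+o(1)})$ for Gevrey order $s>2$, and it is $(\ln n)^{-4k+o(1)}$ for coefficients with $k>1+N/2$ continuous derivatives. The lower bounds allow arbitrary weights and arbitrary locally bounded measurable activation functions.**

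***Index Terms*—Artificial neural networks, approximation of functionals, nonlinear systems, Fourier analysis, Gevrey classes.**

## I. Introduction

Barron [1] proved that one layer of $n$ sigmoidal nodes gives integrated squared error $O(1/n)$ for any function whose Fourier magnitude distribution has a finite first moment. He observed that the bound remains true when the input is an entire signal, and he suggested that his class may contain many of the functions met in engineering.

A basic function of a signal is the output of a differential equation that the signal drives. The closure rules in [1] do not reach such outputs in general. This paper determines the Gevrey smoothness that guarantees membership in Barron's class, and it finds the approximation exponents on both sides of the threshold.

Let $B$ be the set of measurable signals $x=(x_1,\dots,x_q)$ on $[0,1]$ with $|x_i(t)|\le1$. For an integrable signal $\omega$, put

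$$\omega\cdot x=\sum_{i=1}^q\int_0^1\omega_i(t)x_i(t)\,dt,\qquad |\omega|=\sup_{x\in B}|\omega\cdot x|.$$

The function to be approximated is the output $f(x)=h(z(1))$ of the system

$$\dot z=V_0(z)+\sum_{i=1}^qx_i(t)V_i(z),\qquad z(0)=z_0\in\mathbb R^N. \tag{1}$$

The vector fields $V_i$ and the real function $h$ are called the coefficients. It is assumed throughout that the trajectories for $x\in B$ exist on $[0,1]$ and remain in a compact set $Z$. Smoothness conditions refer to a neighborhood of $Z$. Other time horizons and amplitudes are handled by rescaling the fields.

The networks have the form

$$f_n(x)=c_0+\sum_{k=1}^nc_k\,\phi(a_k\cdot x+b_k), \tag{2}$$

with integrable signals $a_k$. Thus each node is a linear filter followed by a memoryless nonlinearity. The main special case of the results is the following.

*Proposition 1:* If the coefficients are real analytic, then $f$ has a Fourier representation on $B$ with a finite first moment. Moreover, for the logistic sigmoid $\phi(y)=1/(1+e^{-y})$ and each $\delta>0$, there is a constant $K$ such that, for every probability measure $\mu$ on $B$ and every $n\ge2$, some network (2) satisfies

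$$\int_B(f-f_n)^2\,d\mu\le Kn^{-3+\delta}.$$

Infinite differentiability is not enough for either conclusion. The table summarizes the bounds on the integrated squared error of logistic networks, for each $\delta>0$ and all large $n$.

| Coefficients | Upper bound, for every system and every $\mu$ | Lower bound, for some system and some $\mu$, when $q,N\ge2$ |
|---|---|---|
| Gevrey order $1\le s<2$ | $n^{-3+\delta}$ | $n^{-3-\delta}$ |
| Gevrey order $s>2$ | $\exp(-(\ln n)^{2/s-\delta})$ | $\exp(-(\ln n)^{2/s+\delta})$ |
| $C^k$, with $k>1+N/2$ | $(\ln n)^{-4k+\delta}$ | $(\ln n)^{-4k-\delta}$ |

Membership in Barron's class can already fail at $s=2$.

## II. Discussion

Linear filters followed by memoryless nonlinearities are known to be universal models for nonlinear systems; see Boyd and Chua [2], Korenberg [3], and Chen and Chen [4]. For classes of functionals defined by continuity or by finitely many derivatives, the worst-case rates are logarithmic in the number of parameters (Mhaskar and Hahm [5], Lanthaler and Stuart [6]).

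Algebraic rates have been obtained in three ways.

- A Fourier representation may be assumed, as in [1] and in Gonon, Grigoryeva, and Ortega [7].
- Holomorphic dependence may be combined with an expansion of the inputs in a series with summable coefficients. This is the method of Cohen, DeVore, and Schwab [8]. It was applied to ordinary differential equations by Hansen and Schwab [9], and to deep networks in [10], [11].
- A deep network may imitate a numerical integrator, as in Kang and Gong [12].

Here the Fourier representation is proved, no decay or regularity is required of the inputs, and there is only one layer. No earlier algebraic rate in this setting, or threshold for such a rate, is known to the author.

The threshold has an informal explanation. Divide the time into $m$ equal intervals. The average of the input over one interval determines the corresponding change of state to within $O(m^{-2})$. An oscillation of frequency $\lambda$ in the state is therefore resolved at each step when $m$ is about $\lambda^{1/2}$. The Fourier expansion of a function of $m$ averages has a cost that is roughly exponential in $m$. Gevrey coefficients give the frequency $\lambda$ a weight of about $\exp(-\lambda^{1/s})$, and this outweighs the cost when $s<2$.

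Several ingredients are borrowed. The local expansion of the trajectory is the series of Chen [13] and Fliess [14]. The dyadic estimate in Lemma 2 adapts an argument from Young integration and rough path theory [15]. The passage from Cauchy estimates to summability follows [8]. Keeping the large terms and sampling the rest is a device found in DeVore and Temlyakov [16].

For the lower bounds, the obstruction caused by noncommuting fields goes back to Clark and Cameron [17]. Oscillatory functions of an inner product were shown to be hard for shallow networks by Daniely [18], under a bound on the weights. Lemma 6 avoids such a bound by the partial derivative rank method of Nisan and Wigderson [19]. Exponential lower bounds for ridge sums on a cube also appear in [20].

The results concern the existence of accurate networks, and no training algorithm is given. The constants obtained grow very rapidly with the size of the vector fields.

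## III. Context and Statement of the Theorems

A function is *Gevrey of order* $s\ge1$ if, on each compact set, its derivatives satisfy $|\partial^\alpha g|\le K^{|\alpha|+1}(\alpha!)^s$ for some $K$. Order one is real analyticity.

For $1/2<p\le1$ and a complex function $g$ on $B$, define

$$A_p(g)=\inf\Big\{\sum_k|F_k|^p(1+|\omega_k|):\ g(x)=\sum_kF_ke^{i\omega_k\cdot x}\text{ on }B\Big\}, \tag{3}$$

where the infimum is over absolutely convergent series. Let $C_g$ be the infimum of $\sum_k|F_k||\omega_k|$ over the same series. Directly from the definition,

$$A_p(cg)=|c|^pA_p(g),\qquad A_p(gg')\le A_p(g)A_p(g'),\qquad A_p\Big(\sum_jg_j\Big)\le\sum_jA_p(g_j).$$

Also $\sup_B|g|\le A_p(g)^{1/p}$, so the series $\sum_j g_j$ converges uniformly whenever $\sum_jA_p(g_j)$ is finite.

Probability measures on $B$ are defined on the $\sigma$-field generated by the functions $\omega\cdot x$. A sigmoidal function is a bounded measurable function with limits 0 at $-\infty$ and 1 at $+\infty$. Barron's theorem [1, Theorem 1 and Section VII] is used in the following form. If $g$ is real and $C_g<C$, then for every sigmoidal $\phi$, every $\mu$, and every $n$, there is a network (2) with

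$$\int_B(g-f_n)^2\,d\mu\le\frac{(2C)^2}{n},\qquad\sum_{k=1}^n|c_k|\le2C. \tag{4}$$

*Theorem 1:* If the coefficients of (1) are Gevrey of order $s<2$, then $A_p(f)<\infty$ for every $1/2<p\le1$. In particular $C_f<\infty$, and (4) applies to $f$ with every sigmoidal function.

*Theorem 2:* Under the same assumption, let $\phi$ be logistic and let $\delta>0$. There is a constant $K$ such that, for every $n\ge2$ and every $\mu$, some network (2) satisfies

$$\int_B(f-f_n)^2\,d\mu\le Kn^{-3+\delta}. \tag{5}$$

There is also a network with $\sup_B|f-f_n|\le Kn^{-1+\delta}$. Both networks satisfy $\sum_{k=1}^n|c_k|\le K\ln n$. The constant depends on the system only through $A_p(f)$, for a value of $p$ determined by $\delta$.

In the proofs, $K$ and $c$ denote positive constants that may change from line to line. States in $\mathbb C^N$ carry the maximum norm, and frequencies $\xi\in\mathbb Z^N$ carry the $\ell_1$ norm. The set of complex points at distance less than $\rho$ from $Z$ is denoted by $Z_\rho$. It is convenient to put $x_0(t)=1$.

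## IV. Analysis

Fix $1/2<p\le1$. The proof of Theorem 1 bounds $A_p$ first for polynomials in one linear functional, then for iterated integrals, and then for analytic systems. Let $T_l$ be the Chebyshev polynomial of degree $l$.

*Lemma 1:* There is a constant $\kappa_0\ge1$, depending only on $p$, such that $A_p(T_l(\omega\cdot x))\le\kappa_0l^8$ whenever $l\ge1$ and $|\omega|\le1$.

*Proof:* The polynomial $T_l$ is bounded by an absolute constant at complex points within $2l^{-2}$ of $[-1,1]$. Multiply it by a smooth cutoff that equals one on $[-1,1]$ and vanishes beyond distance $l^{-2}$. By Cauchy's estimate, the product has derivatives of size $O(l^8)$ up to order four. Its $2\pi$-periodic extension therefore has Fourier coefficients $O(l^8(1+|j|)^{-4})$. The lemma follows because $\sum_j(1+|j|)^{1-4p}<\infty$. □

For a word $w=(w_1,\dots,w_k)$ in the letters $0,\dots,q$ and an interval $I$, let $|w|=k$ and

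$$S_I^w(x)=\int_{t_1<\dots<t_k,\ t_j\in I}x_{w_1}(t_1)\cdots x_{w_k}(t_k)\,dt_1\cdots dt_k.$$

Clearly $|S_I^w|\le|I|^k/k!$ on $B$. The next lemma shows that the Fourier coefficients retain this factorial decay.

*Lemma 2:* There is a constant $\kappa\ge1$, depending only on $p$, such that

$$A_p(S_I^w)\le\Big(\frac{(\kappa|I|)^k}{k!}\Big)^p,\qquad k=|w|\ge1.$$

*Proof:* We show by induction that $A_p(S_I^w)\le\beta_k(|I|^k/k!)^p$ for suitable numbers $\beta_k$. Lemma 1 with $l=1$ permits $\beta_1=\kappa_0$.

Let $k\ge2$, and denote the two halves of an interval $J$ by $J^-$ and $J^+$. Classifying the points of the simplex by the number of times that lie in $J^-$ gives

$$S_J^w=S_{J^-}^w+S_{J^+}^w+\sum_{w=uv}S_{J^-}^uS_{J^+}^v,$$

where $u$ and $v$ are nonempty words. Apply this identity repeatedly, starting from $I$. After $l$ generations the unsplit terms total at most $2^l(2^{-l}|I|)^k$, which tends to zero. Hence $S_I^w$ is the sum of the product terms over all dyadic subintervals of $I$. Using $\binom kj\le2^k$, we obtain

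$$\begin{aligned}A_p(S_I^w)&\le\sum_{l\ge0}2^l\sum_{j=1}^{k-1}\beta_j\beta_{k-j}\Big(\frac{(2^{-l-1}|I|)^k}{j!\,(k-j)!}\Big)^p\\&\le\Big(\frac{|I|^k}{k!}\Big)^p\frac1{1-2^{1-2p}}\sum_{j=1}^{k-1}\beta_j\beta_{k-j}.\end{aligned}$$

The sum over $l$ converges because $p>1/2$. Thus one may define $\beta_k=(1-2^{1-2p})^{-1}\sum_j\beta_j\beta_{k-j}$. This is the Catalan recursion, so $\beta_k\le(4\kappa_0/(1-2^{1-2p}))^k$. □

For the passage to Gevrey coefficients, the dependence on the radius of analyticity must be explicit.

*Lemma 3:* Let $Z\subset\mathbb R^N$ contain all trajectories; in this lemma it need not be bounded. Suppose that $0<\rho\le1$ and that the coefficients extend holomorphically to $Z_\rho$, where $|V_i|$, $\|DV_i\|$, and $|h|$ are at most $L$, with $L\ge1$. Then

$$A_p(f)\le\exp\big(K\rho^{-1}\ln(2/\rho)\big). \tag{6}$$

Let $f'$ be the output from a second initial state, at distance $\epsilon$ from $z_0$, whose trajectories also remain in $Z$. Then

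$$A_p(f-f')\le\epsilon^p\exp\big(K\rho^{-1}\ln(2/\rho)\big). \tag{7}$$

The constant $K$ depends only on $p$, $q$, and $L$.

*Proof:* The output will be written as a bounded holomorphic function of iterated integrals over $m$ short intervals.

Define $V_w$ recursively by $V_{iw}=(DV_w)V_i$. Words of length two satisfy $|V_w|\le L^2$ on $Z_\rho$. For a word of length $k\ge2$, apply Cauchy's estimate $k-2$ more times, shrinking the neighborhood by $\rho/(2k)$ each time. On $Z_{\rho/2}$ this gives

$$|V_w|\le L^2(2kL/\rho)^{k-2}\le k!\,\rho^2(2eL/\rho)^k. \tag{8}$$

Repeated integration of (1) over an interval $I=[t,t']$ yields

$$z(t')=z(t)+\sum_{|w|\ge1}S_I^w(x)V_w(z(t)). \tag{9}$$

Indeed, the remainder after the words of length less than $k$ is at most $((q+1)|I|)^k/k!$ times the bound in (8). It tends to zero when $2eL(q+1)|I|<\rho$.

Divide $[0,1]$ into equal intervals $I_1,\dots,I_m$, and set

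$$D=\kappa(2q+2)^{1/p},\qquad r_k=\frac{(D/m)^k}{k!},\qquad M=2eL(q+1)D.$$

Require $m\ge2M/\rho$. Then (9) holds on each $I_j$, and (8) gives

$$\sum_{|w|\ge2}r_{|w|}\sup_{Z_{\rho/2}}|V_w|\le\rho^2\sum_{k\ge2}\Big(\frac M{m\rho}\Big)^k\le\frac{2M^2}{m^2}. \tag{10}$$

Let $\mathcal E=\{(u+u^{-1})/2:1\le|u|\le1+1/m\}$. Every point of this ellipse is within $1/m$ of $[-1,1]$. Take independent complex variables $y_{ji}\in\mathcal E$ for $1\le i\le q$, and $\sigma_{jw}$ in the closed unit disc for $|w|\ge2$. With $y_{j0}=1$, consider the recursion

$$\zeta_j=\zeta_{j-1}+\frac1m\sum_{i=0}^qy_{ji}V_i(\zeta_{j-1})+\sum_{|w|\ge2}r_{|w|}\sigma_{jw}V_w(\zeta_{j-1}), \tag{11}$$

started at any complex $\zeta_0$ with $|\zeta_0-z_0|\le1/m$. By (9), it reproduces $z(j/m)$ when $\zeta_0=z_0$ and the variables take the values

$$y_{ji}(x)=mS_{I_j}^i(x),\qquad\sigma_{jw}(x)=S_{I_j}^w(x)/r_{|w|}. \tag{12}$$

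We check that (11) is defined for all values of the variables. Choose $\bar y_{ji}\in[-1,1]$ within $1/m$ of $y_{ji}$. Let $\bar z$ be the trajectory driven by the input that equals $\bar y_{ji}$ on $I_j$, and put $e_j=|\zeta_j-\bar z(j/m)|$. As long as $e_{j-1}<\rho/2$, equations (9)–(11) give

$$e_j\le\Big(1+\frac{(q+1)L}m\Big)e_{j-1}+\frac{qL+4M^2}{m^2}. \tag{13}$$

Hence $e_j\le K/m$. Taking $m=\lceil K'/\rho\rceil$ with $K'$ large ensures inductively that $e_j\le\rho/4$ for all $j$. Therefore $G(y,\sigma)=h(\zeta_m)$ is defined and bounded by $L$. It is holomorphic in $\zeta_0$ and in any finite collection of the other variables.

Now take $\zeta_0=z_0$. Set all but finitely many $\sigma_{jw}$ to zero, and expand $G$ in Chebyshev polynomials of the $y_{ji}$ and powers of the remaining $\sigma_{jw}$. By Cauchy's formula, the coefficient of $\prod T_{\alpha_{ji}}(y_{ji})\prod\sigma_{jw}^{\nu_{jw}}$ has modulus at most

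$$L\,2^{qm}(1+1/m)^{-|\alpha|}.$$

A coefficient does not change when more variables are admitted.

Substitute the functions (12). Lemma 2 gives $A_p(\sigma_{jw})\le(2q+2)^{-|w|}$, so $\sum_wA_p(\sigma_{jw})\le1/2$ for each $j$. By Lemma 1, the values of $A_p$ on all the terms of the expansion total at most

$$L^p\Big(2\kappa_0\sum_{l\ge0}\frac{(1+l)^8}{(1+1/m)^{pl}}\Big)^{qm}\prod_{j,w}\frac1{1-A_p(\sigma_{jw})}\le L^p(Km^9)^{qm}2^m. \tag{14}$$

The series in (11) converges uniformly, by (10). Consequently the truncated versions of $G$ converge to $f(x)$ as all variables are admitted. Thus (14) bounds $A_p(f)$, which proves (6).

Finally, let $G'$ correspond to the second initial state. If $\epsilon<1/m$, Schwarz's lemma on the complex line through the two initial states gives $|G-G'|\le2Lm\epsilon$. If $\epsilon\ge1/m$, the same bound holds because $G$ and $G'$ are each bounded by $L$. Expanding $G-G'$ in place of $G$ proves (7). □

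*Proof of Theorem 1:* Increasing $s$ if necessary, assume $1<s<2$. Cutoff functions of every Gevrey order $s>1$ exist [21]. Multiply the coefficients by one that equals one near $Z$, rescale the state, and extend periodically. This leaves $f$ unchanged and makes each coefficient $g$ a $2\pi$-periodic Gevrey function. Integration by parts then gives

$$|\hat g(\xi)|\le Ke^{-3\tau|\xi|^{1/s}}$$

for some $0<\tau\le1$. Define

$$[g]_\rho=\sum_\xi(1+|\xi|)\,|\hat g(\xi)|\,e^{\rho|\xi|}.$$

This quantity bounds $g$ and its derivative on the strip $|\operatorname{Im}z|<\rho$.

For $\nu\ge1$, let $g^{(\nu)}$ be the part of the Fourier series with $|\xi|\le\nu^s$, and put $\rho_\nu=\tau\nu^{1-s}$. At these frequencies $\rho_\nu|\xi|\le\tau|\xi|^{1/s}$. Therefore

$$[g^{(\nu)}]_{\rho_\nu}\le K,\qquad[g^{(\nu)}-g^{(\nu-1)}]_{\rho_\nu}\le Ke^{-\tau\nu}\quad(\nu\ge2). \tag{15}$$

Let $f^{(\nu)}$ be the output of the system with the truncated coefficients. Gronwall's inequality gives

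$$\sup_B|f-f^{(\nu)}|\le Ke^{-\tau\nu}. \tag{16}$$

To compare consecutive systems, adjoin a state variable $\vartheta$ with $\dot\vartheta=0$, and use the coefficients

$$g^{(\nu-1)}+\vartheta e^{\tau\nu}\big(g^{(\nu)}-g^{(\nu-1)}\big).$$

The initial values $\vartheta=0$ and $\vartheta=e^{-\tau\nu}$ produce $f^{(\nu-1)}$ and $f^{(\nu)}$. By (15), Lemma 3 applies on $\mathbb R^N\times[0,1]$ with $\rho=\rho_\nu$ and with $L$ independent of $\nu$. Thus

$$A_p\big(f^{(\nu)}-f^{(\nu-1)}\big)\le\exp\big(-p\tau\nu+K\nu^{s-1}\ln(2\nu)\big).$$

These bounds are summable because $s<2$. Also $A_p(f^{(1)})<\infty$ by (6). Together with (16), this proves Theorem 1. □

## V. Refinement for the Logistic Sigmoid

Summability with $p$ near $1/2$ allows the large Fourier terms to be approximated individually, so that (4) is needed only for a small remainder.

*Lemma 4:* Let $\phi$ be logistic, $M\ge1$, $W\ge0$, and $\theta\in\mathbb R$. On $[-W,W]$, the function $\cos(y+\theta)$ is within $Ke^{-M}$ of a linear combination of at most $KM(W+M)$ translates of $\phi$. The absolute values of the coefficients total at most $K(W+M)$. Here $K$ is an absolute constant.

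*Proof:* The function $\psi(y)=\phi(y+1/2)-\phi(y-1/2)$ is $O(e^{-|y|})$, and

$$\hat\psi(\xi)=\int\psi(y)e^{-i\xi y}\,dy=\frac{2\pi\sin(\xi/2)}{\sinh\pi\xi}.$$

By Poisson summation,

$$\frac1M\sum_{j\in\mathbb Z}e^{ij/M}\psi(y-j/M)=\sum_{l\in\mathbb Z}\hat\psi(1+2\pi lM)e^{i(1+2\pi lM)y}=\hat\psi(1)e^{iy}+O(e^{-M}).$$

For $|y|\le W$, the terms with $|j|>M(W+M)$ contribute $O(e^{-M})$. Discard them, multiply by $e^{i\theta}/\hat\psi(1)$, and take real parts. □

*Proof of Theorem 2:* By Theorem 1, we may write $f(x)=\sum_kF_k\cos(\omega_k\cdot x+\theta_k)$ with $F_k\ge0$ and $\sum_kF_k^p(1+|\omega_k|)\le A$, where $A=A_p(f)+1$. For every $t>0$,

$$\sum_{F_k>t}(1+|\omega_k|)\le At^{-p},\qquad\sum_{F_k\le t}F_k(1+|\omega_k|)\le At^{1-p}.$$

Apply Lemma 4 with $M=2\ln n$ and $W=|\omega_k|$ to each term with $F_k>t$. The total uniform error is $O(n^{-2})$, and the coefficients total $O(\ln n)$. The number of nodes is at most $KA(\ln n)^2t^{-p}$. Choose $t$ so that this bound equals $n/2$.

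The sum $g$ of the remaining terms then satisfies

$$\sup_B|g|+C_g\le K\big((\ln n)^2/n\big)^{1/p-1}.$$

For the uniform estimate, omit $g$. For (5), approximate $g$ by (4) with $\lfloor n/2\rfloor$ further nodes. The integrated squared error is then at most

$$Kn^{-1}\big((\ln n)^2/n\big)^{2/p-2}.$$

Both assertions follow on taking $p$ sufficiently close to $1/2$. □

## VI. Extension to Less Smooth Systems

Beyond the threshold, the output is replaced by a nearby function with a controlled Fourier moment.

*Theorem 3:* Let $\phi$ be any sigmoidal function. For all sufficiently large $n$ and every $\mu$, there is a network (2) with integrated squared error at most

a) $\exp(-c(\ln n/\ln\ln n)^{2/s})$, if the coefficients are Gevrey of order $s\ge2$;

b) $(\ln n)^{-4k+\delta}$, for any fixed $\delta>0$, if the coefficients are $C^k$ for an integer $k>1+N/2$.

Neither $c$ nor the required size of $n$ depends on $\mu$.

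The proof rests on the following lemma, in which the square root in the exponent is the essential point.

*Lemma 5:* Suppose that every coefficient is real and $2\pi$-periodic and satisfies $[\,\cdot\,]_\rho\le L$, where $0<\rho\le1\le L$. For every $\Lambda\ge2/\rho$ there is a real function $g$ on $B$ with

$$\sup_B|f-g|\le K\Lambda^Ke^{-c\rho\Lambda},\qquad C_g\le\exp\big(K\sqrt\Lambda\,\ln\Lambda\big).$$

The constants depend only on $N$, $q$, and $L$.

*Proof:* Define $\|\cdot\|_*$ as in (3), with $p=1$ and with the weight $1+|\omega|/\Lambda$. The functions of finite norm form a Banach algebra, in which $C_g\le\Lambda\|g\|_*$. By Lemma 1, $\|\omega\cdot x\|_*\le\kappa_0|\omega|$. For vectors of functions, use the maximum of the norms of the components.

Set $K_1=(q+1)\kappa_0L$ and $m=\lceil2K_1\sqrt\Lambda\rceil$. Let $\Phi_j(z;x)$ be the flow of (1) over the $j$th of $m$ equal intervals. We first show that

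$$\|e^{i\xi\cdot\Phi_j(z;\,\cdot\,)}\|_*\le e^2\qquad\text{for real }z\text{ and }|\xi|\le\Lambda. \tag{17}$$

Let $t_0$ be the start of the interval, and put

$$X_i(t)=\int_{t_0}^tx_i(t')\,dt',\qquad Y(t)=\sum_{i=0}^qX_i(t)V_i(z).$$

Each $X_i$ is a $\kappa_0$-Lipschitz curve in the algebra, and $\|Y(t)\|_*\le K_1/m$. If the trajectory from $z$ is written as $z+Y(t)+R(t)$, then

$$R(t)=\sum_{i=0}^q\int_{t_0}^tW_i(t',R(t'))\,dX_i(t'), \tag{18}$$

where

$$W_i(t,R)=\sum_\xi\hat V_i(\xi)e^{i\xi\cdot z}\big(e^{i\xi\cdot(Y(t)+R)}-1\big).$$

For $0\le\theta\le1$, the function $e^{i\theta\xi\cdot Y(t)}$ is a single exponential in $x$. Its coefficient has modulus one, and its frequency has norm at most $qL|\xi|/m\le|\xi|$. Consequently, whenever $\|R\|_*\le1/\Lambda$,

$$\|e^{i\theta\xi\cdot(Y(t)+R)}\|_*\le e^{2|\xi|/\Lambda}\le e^{\rho|\xi|}. \tag{19}$$

Integrating the derivative of the exponential along segments shows that $W_i$ is $L$-Lipschitz in $R$ on this ball, and that

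$$\|W_i(t,R)\|_*\le L(K_1/m+1/\Lambda).$$

Regard the right side of (18) as a Riemann–Stieltjes integral in the algebra. It maps the continuous curves with $\sup_t\|R(t)\|_*\le1/\Lambda$ into themselves, since

$$\frac{K_1}m\Big(\frac{K_1}m+\frac1\Lambda\Big)\le\frac1\Lambda.$$

It is a contraction with constant $K_1/m\le1/2$. Its fixed point depends continuously on $z$. Evaluated at any $x$, the fixed point gives a solution of (1), which by uniqueness is the trajectory. Now (19) proves (17).

For fixed $x$, let $U_ju=u\circ\Phi_j(\cdot\,;x)$ act on periodic functions of the state. Let $P$ be the Fourier projection onto $|\xi|\le\Lambda$. Define

$$u_m=h,\quad u_{j-1}=U_ju_j,\qquad v_m=Ph,\quad v_{j-1}=PU_jv_j.$$

Then $f(x)=u_0(z_0)$. Set $g(x)=v_0(z_0)$. The Fourier matrix of $PU_jP$ has at most $(3\Lambda)^N$ rows. By (17), each entry has norm at most $e^2$ as a function of $x$. Multiplying out gives

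$$\|g\|_*\le L\big(e^2(3\Lambda)^N\big)^m,$$

and the bound on $C_g$ follows.

It remains to estimate $f-g$. On the strip of width $\rho$ we have $|\operatorname{Im}V_i(z)|\le L|\operatorname{Im}z|$. Hence complex trajectories that start in a strip of width $c\rho$ remain in the strip of width $\rho/2$. Each $u_j$ is therefore holomorphic and bounded by $L$ on the smaller strip, so $|\hat u_j(\xi)|\le Le^{-c\rho|\xi|}$. It follows that

$$\sup|u_j-Pu_j|\le\epsilon,\qquad\text{where }\epsilon=K\rho^{-N}e^{-c\rho\Lambda/2}.$$

By Liouville's formula, $U_j$ has norm at most $e^{K/m}$ on $L_2$ of the torus. The identity

$$Pu_{j-1}-v_{j-1}=PU_j(Pu_j-v_j)+PU_j(u_j-Pu_j)$$

therefore gives $\|Pu_0-v_0\|_{L_2}\le Km\epsilon$. Passing to the supremum norm costs at most a factor $(3\Lambda)^{N/2}$. Since $\rho^{-1}\le\Lambda$, the lemma follows. □

*Proof of Theorem 3:* For a), use the truncated systems of Section IV. Estimates (15) and (16) hold for every $s>1$. Lemma 5 with $\rho=\rho_\nu$ and $\Lambda=\nu^s$ gives, for large $\nu$, a function $g$ with

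$$\sup_B|f-g|\le Ke^{-c\nu},\qquad C_g\le\exp(K\nu^{s/2}\ln\nu).$$

Take $\nu=\lfloor(c'\ln n/\ln\ln n)^{2/s}\rfloor$ with $c'$ small. Then $C_g<n^{1/4}$, and (4) completes the proof of a).

For b), make the coefficients periodic with a smooth cutoff. Since $k>1+N/2$, the Cauchy–Schwarz inequality shows that each has $[\,\cdot\,]_0<\infty$. Multiply their Fourier coefficients by $\chi(\xi/\lambda)$, where $\chi$ is an even smooth cutoff supported in the unit ball and equal to one near zero. This changes the coefficients uniformly by $O(\lambda^{-k})$, and by Gronwall's inequality the same is true of the output.

The new coefficients have $[\,\cdot\,]_{1/\lambda}\le K$. Lemma 5 with $\Lambda=\lambda(\ln\lambda)^2$ gives

$$\sup_B|f-g|\le K\lambda^{-k},\qquad C_g\le\exp\big(K\sqrt\lambda\,(\ln\lambda)^2\big).$$

Take $\lambda=(\ln n)^{2-\epsilon}$ with $\epsilon>0$ small, and apply (4). □

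## VII. Examples and Consequences

1) *Analytic Models:* Theorems 1 and 2 apply to bilinear systems, controlled rigid bodies and pendulums, and quantum systems with finitely many levels. They apply to every polynomial system of the form (1) whose trajectories remain in a compact set.

2) *Recurrent Networks:* Consider $\dot z=-z+W\tanh z+Ux$ with $z(0)=0$ and $h(z)=v\cdot z$. Suppose that the rows of $W$ and $U$, and the vector $v$, have $\ell_1$ norm at most $L_0$. The trajectories satisfy $|z|\le2L_0$, and Lemma 3 applies with $\rho=1$ and $L=K(1+L_0)$. The constant in (5) is therefore independent of the number $N$ of recurrent units.

3) *Functions of $d$ Variables:* Restriction to step inputs with $d$ free values produces functions on $[-1,1]^d$. The restricted frequencies have $\ell_1$ norm at most $|\omega|$. Under the assumption of Theorem 1, Barron's constant for these functions on the cube is bounded independently of $d$.

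4) *Augmented Inputs:* If the equation is polynomial rather than affine in $x(t)$, treat each monomial as a separate input. The upper bounds then hold for networks whose filters receive these monomials.

5) *Infinite Past:* Let the inputs be defined on $(-\infty,0]$. Suppose that $Z$ is compact, convex, and forward invariant, and that the coefficients are analytic. Suppose also that, for some $\alpha,t_0>0$,
$$\Big\|I+t_0\Big(DV_0(z)+\sum_{i=1}^qy_iDV_i(z)\Big)\Big\|\le1-\alpha t_0\qquad(z\in Z,\ |y_i|\le1).$$
By convexity, the same inequality holds with any smaller $t_0$. Trajectories approach one another at the rate $e^{-\alpha t}$. Thus the output $f_T$ at time zero, for a fixed start at time $-T$, is within $Ke^{-\alpha T}$ of a limit $f$.

   For small $\rho$, the displayed inequality holds on $Z_\rho$ with $\alpha/2$ in place of $\alpha$. The factor multiplying $e_{j-1}$ in (13) may then be replaced by $1-\alpha/(2m)$. A single step size therefore serves for all integers $T\ge1$, and the estimate (14), with $mT$ intervals, gives $C_{f_T}\le e^{KT}$. Taking $T$ to be a small multiple of $\ln n$ in (4) yields integrated squared error $O(n^{-\beta})$ for some $\beta>0$, for every sigmoid and uniformly in $\mu$. For these systems, this supplies an algebraic rate in the fading memory setting of [2].

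## VIII. Lower Bounds

The lower bounds use inputs that trace closed loops. On an interval of length $4\ell$, the *loop with amplitudes* $(u,v)$ is the signal for which $(x_1,x_2)$ takes the values

$$(u,0),\quad(0,v),\quad(-u,0),\quad(0,-v)$$

on the four successive quarters. Any other inputs are zero. Its iterated integrals satisfy

$$S^1=S^2=S^{11}=S^{22}=0,\qquad S^{12}=-S^{21}=uv\ell^2. \tag{20}$$

The first result applies to every approximation that reads $n$ fixed linear functionals of the input. This includes networks of any depth with $n$ nodes in the first layer. Write $[V_1,V_2]=(DV_2)V_1-(DV_1)V_2$.

*Theorem 4:* Suppose that $q\ge2$ and that the coefficients are infinitely differentiable. Suppose that $\nabla h\cdot[V_1,V_2]\ne0$ at the end point of the trajectory with zero input. There are a probability measure $\mu$ on $B$ and a constant $c>0$ such that, for all large $n$, every function $g(x)=G(a_1\cdot x,\dots,a_n\cdot x)$ with $G$ Borel satisfies

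$$\int_B(f-g)^2\,d\mu\ge\frac c{n^3(\ln n)^4},\qquad\sup_B|f-g|\ge\frac cn.$$

*Proof:* Cut off the coefficients outside a neighborhood of $Z$. Let $x_u$ consist of $m$ loops of duration $1/m$, with amplitudes $(u_j,u_j)$, where $u\in[-1,1]^m$. This signal is linear in $u$. Let $z_j$ be its state at time $j/m$. Denote the flow of $V_0$ by $\Phi_t$, and put $\bar z(t)=\Phi_t(z_0)$.

The expansion (9) through second order, with its remainder, and (20) give

$$z_j=\Phi_{1/m}(z_{j-1})+\frac1{m^2}\Big(u_jW(z_{j-1})+\frac{u_j^2}{16}[V_1,V_2](z_{j-1})\Big)+O(m^{-3}).$$

Here the smooth field $W$ collects the words of length two that contain the letter 0 once. Gronwall's inequality gives $z_j=\bar z(j/m)+O(1/m)$. Put $h_t=h\circ\Phi_{1-t}$. Summing the differences $h_{j/m}(z_j)-h_{j/m}(\Phi_{1/m}(z_{j-1}))$, which telescope, yields

$$f(x_u)=f(0)+\frac1{m^2}\sum_{j=1}^m(\alpha_ju_j+\beta_ju_j^2)+O(m^{-2}), \tag{21}$$

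uniformly in $u$. The numbers $\alpha_j$ and $\beta_j$ are bounded, and $16\beta_j$ is the value of $\nabla h_t\cdot[V_1,V_2]$ at $\bar z(t)$ for $t=j/m$. By hypothesis and continuity, at least $cm$ of the $\beta_j$ have the same sign and modulus at least $c$. Let $m$ be the least power of two above $Kn$, with $K$ large.

For the uniform bound, consider the vectors $u$ supported on these indices for which $\sum_j\alpha_ju_j=0$ and every $a_l\cdot x_u$ is zero. They form a subspace of dimension at least $cm-n-1$. An extreme point of its intersection with the cube has at least that many coordinates equal to $\pm1$. At such a point, (21) gives $|f(x_u)-f(0)|\ge c/m$, whereas $g(x_u)=g(0)$. This proves the second inequality.

For the first, let $\zeta$ be a standard normal vector in $\mathbb R^m$, let $R^2=20\ln m$, and set

$$P(\zeta)=\sum_j(R\alpha_j\zeta_j+\beta_j\zeta_j^2).$$

Given $n$ linear forms in $\zeta$, let $\Pi$ be the orthogonal projection onto their common kernel, and let $D=\operatorname{diag}(\beta_j)$. The conditional variance of $P$ given the forms is at least $2\|\Pi D\Pi\|_{\rm HS}^2$, where HS denotes the Hilbert–Schmidt norm. Since $D-\Pi D\Pi$ has rank at most $2n$, this variance is at least $cm$. Thus every function of the forms has mean squared error at least $cm$ for $P$.

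The same bound, with a smaller $c$, holds after conditioning on $\zeta\in[-R,R]^m$. To see this, clip the approximating function at $\pm KmR^2$, which does not increase its error on the cube. The complement of the cube has probability at most $2m^{-9}$. By the Cauchy–Schwarz inequality, it contributes $o(1)$ to the mean squared error of the clipped function.

Let $\mu_m$ be the distribution of $x_{\zeta/R}$ under this conditioning. By (21),

$$\|f-g\|_{L_2(\mu_m)}\ge\frac{c\sqrt m}{m^2R^2}-\frac K{m^2}\ge\frac{c'}{m^{3/2}\ln m}.$$

Take $\mu$ to be the mixture of $\mu_{2^l}$, $l\ge1$, with weights proportional to $l^{-2}$. □

The remaining lower bounds use the single system

$$\dot z_1=x_1,\qquad\dot z_2=z_1x_2,\qquad z(0)=0, \tag{22}$$

with different output functions $h$. Idle states and inputs may be added. A *ridge sum* with $n$ terms is a function $\sum_{l=1}^ng_l(a_l\cdot x)$ in which the $g_l$ are Borel and bounded on bounded sets. Every network (2) is such a sum.

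*Theorem 5:* There is a probability measure $\mu$ on $B$ with the following properties. Let $E_n$ be the infimum of the integrated squared error for the output of (22) over ridge sums with $n$ terms.

a) For every $s>2$, there is an $h$ of Gevrey order $s$ such that $E_n\ge\exp(-(\ln n)^{2/s+\delta})$ for each $\delta>0$ and all large $n$.

b) For every $0<\delta<1$, there is an $h$ of Gevrey order 2 such that $E_n\ge n^{-\delta}$ for all large $n$.

c) For every integer $k\ge1$, there is an $h\in C^k$ such that $E_n\ge(\ln n)^{-4k-\delta}$ for each $\delta>0$ and all large $n$.

In particular, none of these outputs belongs to Barron's class.

The proof uses a finite-dimensional lemma. Let $\gamma$ be the standard normal density, and let $\gamma_{2m}$ be the standard normal measure on $\mathbb R^{2m}$.

*Lemma 6:* There are a constant $c_0>0$ and numbers $\eta_J\ge0$, tending to zero faster than every power of $1/J$, with the following property. If $J$ is a sufficiently large integer and $2n(mJ+1)\le e^{c_0m}$, then every complex ridge sum $G(u,v)$ with $n$ terms on $\mathbb R^m\times\mathbb R^m$ satisfies

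$$\int_{[-4J,4J]^{2m}}|e^{iu\cdot v}-G(u,v)|^2\,d\gamma_{2m}\ge\tfrac12e^{-\eta_Jm}.$$

*Proof:* We construct compactly supported substitutes for the Hermite polynomials that still turn ridge functions into matrices of low rank.

Convolve the indicator of $[-2J-1,2J+1]$ with $J$ copies of the uniform density on $[-1,1]$, and then with a smooth density supported on $[-1,1]$. The result $\chi$ equals one on $[-J,J]$ and vanishes outside $[-4J,4J]$. It satisfies $0\le\chi\le1$ and $|\chi^{(j)}|\le1$ for $j\le J$. Put

$$\psi_l=\frac{(-1)^l(\chi\gamma)^{(l)}}{\gamma\sqrt{l!}},\qquad0\le l\le J.$$

On $[-J,J]$ this is the orthonormal Hermite polynomial $H_l$. Elsewhere, Leibniz's rule gives $|\psi_l-H_l|\le\sum_j\binom lj|H_j|$. The hypercontractive bound $\|H_j\|_{L_4(\gamma)}\le3^{j/2}$ and Hölder's inequality now give

$$\|\psi_l-H_l\|_{L_2(\gamma)}\le2^{J+1}3^{J/2}e^{-J^2/8}. \tag{23}$$

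Thus the map $g\mapsto(\int g\psi_l\gamma)_{l\le J}$, from $L_2(\gamma)$ to $\mathbb C^{J+1}$, has norm at most $1+\epsilon_J$. Here and below, $\epsilon_J$ tends to zero faster than every power of $1/J$.

For a function $F(u,v)$, form the matrix

$$\mathcal M(F)_{\alpha\beta}=\int F(u,v)\prod_{j=1}^m\psi_{\alpha_j}(u_j)\psi_{\beta_j}(v_j)\,d\gamma_{2m},\qquad\alpha,\beta\in\{0,\dots,J\}^m.$$

Taking tensor products of the preceding map gives

$$\|\mathcal M(F)\|_{\rm HS}^2\le(1+\epsilon_J)^{4m}\int_{[-4J,4J]^{2m}}|F|^2\,d\gamma_{2m}. \tag{24}$$

If $F=g(a\cdot u+b\cdot v)$ with $g$ smooth, integration by parts gives

$$\mathcal M(F)_{\alpha\beta}=\frac{a^\alpha b^\beta}{\sqrt{\alpha!\,\beta!}}\int g^{(|\alpha|+|\beta|)}(a\cdot u+b\cdot v)\prod_j\chi(u_j)\chi(v_j)\,d\gamma_{2m}.$$

Rows with the same value of $|\alpha|$ are multiples of one vector, so the rank is at most $mJ+1$. Mollification and passage to the limit extend this to locally bounded Borel $g$. Hence $\mathcal M(G)$ has rank at most $n(mJ+1)$, whatever the size of the terms of $G$.

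On the other hand, $\mathcal M(e^{iu\cdot v})=M_1^{\otimes m}$, where $M_1$ is the matrix for $m=1$. The kernel $e^{iuv}$ on $L_2(\gamma)$ has Hilbert–Schmidt norm one. It is not of rank one, so its operator norm $\theta$ is less than one. All its derivatives are square integrable, so its Hermite coefficients decay faster than every power. With (23), this gives

$$\|M_1\|_{\rm HS}\ge1-\epsilon_J,\qquad\|M_1\|_{\rm op}\le\theta(1+\epsilon_J)^2.$$

For large $J$ it follows that $\|M_1\|_{\rm op}^2\le\theta\|M_1\|_{\rm HS}^2$. Set $c_0=\ln(1/\theta)$. A matrix of rank $r$ can remove at most the $r$ largest squared singular values, and therefore

$$\|M_1^{\otimes m}-\mathcal M(G)\|_{\rm HS}^2\ge\|M_1\|_{\rm HS}^{2m}\big(1-n(mJ+1)\theta^m\big)\ge\tfrac12(1-\epsilon_J)^{2m}.$$

Combining this with (24) proves the lemma. □

*Proof of Theorem 5:* Take

$$h(z)=\sum_{j\ge1}h_j\cos(1024jz_2),$$

with coefficients $h_j\ge0$ to be chosen. Let $m,J\ge2$ be powers of two, let $|y|\le\pi$, and let $u,v\in[-4J,4J]^m$.

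On $[0,1/2]$, use one loop with amplitudes $(y/16,1)$. On $[1/2,1]$, use $m$ loops of equal duration with amplitudes $(u_j,v_j)/(4J)$. This signal belongs to $B$ and is an affine function of $(y,u,v)$. By (20),

$$1024\,z_2(1)=y+\frac{u\cdot v}{(mJ)^2}.$$

Let $\mu_{m,J}$ be its distribution when $y$ is uniform and, independently, $(u,v)$ is standard normal conditioned on the cube. Let $\mu$ be the mixture of these measures with weights proportional to $(\ln m\,\ln J)^{-2}$.

Put $j=(mJ)^2$, multiply by $e^{-ijy}$, and average over $y$. This operation sends $f$ to $\tfrac12h_je^{iu\cdot v}$. It sends a ridge sum to a ridge sum in $(u,v)$ with the same number of terms, and it does not increase the $L_2$ norm. Lemma 6 therefore gives

$$E_n\ge\frac{c\,h_{(mJ)^2}^2\;e^{-\eta_Jm}}{(\ln m\,\ln J)^2} \tag{25}$$

whenever $J$ is large and $2n(mJ+1)\le e^{c_0m}$.

Let $m$ be the least power of two above $(2/c_0)\ln n$. For large $n$, the last condition then holds for every $J\le m$.

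For a), take $h_j=\exp(-j^{1/s})$, which makes $h$ Gevrey of order $s$. Let $J$ be the least power of two above $m^\epsilon$, with $\epsilon>0$ small. Then $\eta_Jm\to0$, and (25) gives

$$E_n\ge\exp\big(-K(\ln n)^{2(1+\epsilon)/s}\big).$$

For b), take $h_j=\exp(-\tau j^{1/2})$. The exponential factor in (25) is $\exp(-(2\tau J+\eta_J)m)$. First fix $J$ large and then $\tau>0$ small, so that $2\tau J+\eta_J<c_0\delta/8$. Since $m\le(4/c_0)\ln n$, this factor is at least $n^{-\delta/2}$.

For c), take $h_j=l^{-2}j^{-k}$ when $j=4^l$ with $l\ge1$, and $h_j=0$ otherwise. Then $h\in C^k$. With $J$ as in a), the right side of (25) is at least $c(\ln n)^{-4k(1+\epsilon)}(\ln\ln n)^{-8}$.

Since $\epsilon$ is arbitrary in a) and c), the theorem follows. □

*A Remark Concerning Finite-Energy Signals:* The amplitude bound in Theorem 1 cannot be replaced by an energy bound. Let $Q(x)=z_2(1)$ be the quadratic form produced by (22). Suppose that $Q(x)=\int(e^{i\omega\cdot x}-1)F(d\omega)$ on the unit ball of $L_2$, with $\int\|\omega\|_2\,|F|(d\omega)\le C$.

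Let $\Pi$ be the orthogonal projection onto a subspace $E$ of finite dimension at least three, and put

$$g(y)=\int\big(\cos(y\|\Pi\omega\|_2)-1\big)F(d\omega).$$

Let $\theta_1$ be one coordinate of a uniform point on the unit sphere of $E$. Averaging the representation over spheres shows that $g(t\theta_1)-\operatorname{tr}(Q|_E)(t\theta_1)^2$ has mean zero for $0\le t\le1$. Uniqueness for Abel's integral equation gives $g(y)=\operatorname{tr}(Q|_E)y^2$ on $[0,1]$. Hence $|\operatorname{tr}(Q|_E)|\le C$ for every $E$. This is impossible, because the positive eigenvalues of $Q$ are $1/((2j-1)\pi)$, $j\ge1$, and their sum diverges.

## IX. Conclusion

For control-affine systems with bounded inputs and trajectories in a compact set, Gevrey smoothness of order less than two places the output in Barron's class. One layer of logistic nodes then attains integrated squared error $n^{-3+o(1)}$ under every input distribution. When the output detects a Lie bracket of two input fields, additional layers cannot improve this worst-case exponent.

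At order two the Fourier condition can fail. Above order two there are systems with two inputs and two states for which no algebraic rate is possible with one layer, and the worst-case exponents are those in the table of Section I. The exact rate at order two, the sharp threshold for systems with a single input, and the rates for finite-energy or white-noise inputs are not determined here.
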